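# The exact minimax risk for a mixture component and its derivatives under positive quadrant dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the $r$-th derivative of one component of a mixture with known varying weights from pairwise positive quadrant dependent observations. The component is supported in $[0,1]$, its $r$-th derivative lies in a known Besov ball of the line, and a weighted sum of the covariances has a known bound. We bound the mean integrated squared error of a linear estimator by an explicit integral, for every sample size. When this integral tends to zero, and under mild conditions on the weights and on the radius of the ball, we prove that it is asymptotically equal to the minimax risk. This includes the regimes in which the dependence changes the constant or the rate. For identically distributed data we also obtain the exact minimax constants under summable covariances and under long memory.

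## 1. Introduction

We observe random variables $X_1,\dots,X_n$, where $X_i$ has the density
$$h_i(x)=\sum_{d=1}^m w_d(i)f_d(x),\qquad x\in[0,1].$$
Here

- the weights $w_d(i)\ge 0$ are known and satisfy $\sum_d w_d(i)=1$;
- the densities $f_1,\dots,f_m$ are unknown;
- the observations are pairwise positive quadrant dependent (PPQD).

The target is $f_\nu^{(r)}$, for a given index $\nu$ and an integer $r\ge0$. Accuracy is measured by the mean integrated squared error (MISE) on $[0,1]$. We write $s>0$ for the smoothness of $f_\nu^{(r)}$ and put $\beta=2s+2r+1$.

For independent data, this model was studied by Maiboroda [15], Pokhyl'ko [18] and Prakasa Rao [21]; see [23] and [9] for more recent methods. Wavelet estimators for associated sequences appear in [20, 3], and related forms of dependence are treated in [22, 10, 13].

The closest work is that of Chesneau [4]. His Theorem 4.1 states that a linear wavelet estimator has MISE at most $C(z_n/n)^{2s/\beta}$ for PPQD data with bounded joint densities, provided that
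$$\sum_{i=2}^n i^3\sum_{\ell<i}|a_\nu(i)a_\nu(\ell)|\operatorname{Cov}(X_i,X_\ell)\le Cnz_n.\tag{1.1}$$
The quantities $a_\nu(i)$ and $z_n$ are recalled in Section 2. Condition (1.1) leaves very little dependence: when $m=1$, a stationary PPQD sequence satisfies it only if it is pairwise independent. The theorem gives neither the constant nor a lower bound.

We delete the factor $i^3$, allow an arbitrary level $\sigma_n$ in place of the constant in (1.1), and do not require joint densities. Under the conditions of Theorem 4.1 below, the minimax MISE over the Besov ball of radius $M$ is then equivalent to
$$\frac1\pi\int_0^\infty\left(\frac{\xi^{2s+1}}{2\pi sM^2}+\frac{n}{z_n\,\xi^{2r}(1+\sigma_n\xi^2)}\right)^{-1}d\xi .$$
The rate of [4] holds if and only if $\sigma_n=O((z_n/n)^{2/\beta})$. Above this threshold, the worst PPQD sample costs exactly one more derivative, in the constant as well as in the exponent.

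Exact minimax constants go back to Pinsker [17] and, for densities, to Efromovich and Pinsker [5]. For the Besov balls used here, the optimal filter in Gaussian noise is due to Ermakov [6, 7]. Our upper bound combines such a filter with Newman's covariance inequality [16]. Our lower bound uses the van Trees method [11, 2].

The new ingredient is a family of associated samples whose hidden randomness acts as a white noise added to the distribution function. It shows that no estimator, linear or not, improves on the bound obtained from Newman's inequality. We know of no published minimax constant for density estimation under quadrant dependence or association in which the dependence appears.

Section 2 lists the assumptions. Section 3 introduces the Besov balls, the risk function and a spline operator. The estimator and the results are in Section 4, and the proofs are in Section 5.

## 2. Assumptions

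The numbers $r,s,M$ and $\Delta>0$ are fixed. The weights, $m$ and $\nu$ may depend on $n$.

**Assumption on $f_1,\dots,f_m$.** All components are supported in $[0,1]$. Extended by zero, $f_\nu$ has $r$ weak derivatives in $\mathbb L^2(\mathbb R)$, and
$$f_\nu^{(r)}\in B^s_{2,\infty}(M),\tag{2.1}$$
where the ball is defined in Section 3. Nothing more is asked of the other components.

Let $M_*$ be the infimum of the radii for which some density satisfies (2.1). The lower bounds assume $M>M_*$.

Condition (2.1) includes smoothness across the endpoints, which for large $s$ is more than [4] requires. Theorem 4.2 treats the function class of [4], up to a constant factor.

**Assumption on the weights of the mixture.** Write $w(i)=(w_1(i),\dots,w_m(i))^\top$. The matrix $\Gamma_n=n^{-1}\sum_i w(i)w(i)^\top$ is invertible. Following [15], set
$$a_\nu(i)=\big(\Gamma_n^{-1}w(i)\big)_\nu,\qquad z_n=\frac1n\sum_{i=1}^n a_\nu^2(i)=(\Gamma_n^{-1})_{\nu\nu}.$$
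Then $u=a_\nu$ solves
$$\frac1n\sum_{i=1}^n u_iw_d(i)=\mathbf 1\{d=\nu\},\qquad d=1,\dots,m.\tag{2.2}$$
Summing over $d$ shows that $a_\nu$ has mean one, so $z_n\ge1$.

For the lower bound only, we assume that there is a constant $K$ with
$$\max_d|(\Gamma_n^{-1})_{d\nu}|\le Kz_n.\tag{2.3}$$
This holds if the eigenvalues of $\Gamma_n$ stay away from zero. For arbitrary weights, it holds with $K=1$ when $\nu$ maximizes $(\Gamma_n^{-1})_{dd}$, by the Cauchy–Schwarz inequality.

**Assumptions on $X_1,\dots,X_n$.** The PPQD property [14] means that, for $i\ne\ell$ and all $x,y$,
$$H_{i,\ell}(x,y):=\mathbb P(X_i>x,X_\ell>y)-\mathbb P(X_i>x)\mathbb P(X_\ell>y)\ge0.\tag{2.4}$$
Let $\sigma\ge0$ and let $p\ge0$ be an integer. Each pair with $0<|i-\ell|\le p$ has a joint density $h_{i,\ell}$ such that
$$\sup_{x,y}|h_{i,\ell}(x,y)-h_i(x)h_\ell(y)|\le\Delta.\tag{2.5}$$
The remaining ordered pairs satisfy
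$$\sum_{|i-\ell|>p}|a_\nu(i)a_\nu(\ell)|\operatorname{Cov}(X_i,X_\ell)\le\sigma nz_n.\tag{2.6}$$
The basic case is $p=0$, where (2.5) is void. We denote by $\mathcal P_n(\sigma,p)$ the set of laws in the model that satisfy (2.1) and (2.4)–(2.6).

We also use a smaller class $\mathcal A_n(\sigma)$. Its laws satisfy (2.1), are associated in the sense of [8], satisfy (2.5) for all pairs, and obey
$$\max_i\sum_{\ell\ne i}\operatorname{Cov}(X_i,X_\ell)\le\sigma .$$
Association implies (2.4). Together with $2|xy|\le x^2+y^2$, this gives $\mathcal A_n(\sigma)\subset\mathcal P_n(\sigma,p)$ for every $p$.

## 3. Besov balls and splines

Let $\mathcal Fg(\xi)=\int g(x)e^{-\mathrm i\xi x}dx$, and let $\|\cdot\|$ be the norm of $\mathbb L^2(\mathbb R)$. Put
$$\tau(g,t)=\Big(\frac1{2\pi}\int_{|\xi|>t}|\mathcal Fg(\xi)|^2d\xi\Big)^{1/2}.$$
The ball $B^s_{2,\infty}(M)$ consists of the $g\in\mathbb L^2(\mathbb R)$ with $\tau(g,t)\le Mt^{-s}$ for all $t>0$. The seminorm $\tau(\cdot,t)$ is nonincreasing in $t$, and $\tau(g,t)\le t^{-q}\|g^{(q)}\|$ for every integer $q\ge0$.

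For $\varepsilon,\delta\ge0$, not both zero, define
$$S(\xi)=2\pi sM^2|\xi|^{-2s-1},\qquad V(\xi)=\xi^{2r}(\varepsilon+\delta\xi^2),\qquad R(\varepsilon,\delta)=\frac1\pi\int_0^\infty\frac{SV}{S+V}\,d\xi.$$
The function $R$ is strictly increasing in each variable, and
$$R(a\varepsilon,a\delta)\le aR(\varepsilon,\delta)\qquad\text{for }a\ge1.\tag{3.1}$$

Let $T=T(\varepsilon,\delta)>0$ solve $T^\beta(\varepsilon+\delta T^2)=1$, and put $\vartheta=\varepsilon T^\beta\in[0,1]$. The substitution $\xi=Tt$ gives
$$R(\varepsilon,\delta)=\frac{T^{-2s}}\pi\int_0^\infty\Phi_\vartheta(t)\,dt,\qquad \Phi_\vartheta(t)=\Big(\frac1{S(t)}+\frac1{t^{2r}(\vartheta+(1-\vartheta)t^2)}\Big)^{-1}.\tag{3.2}$$
The function $\Phi_\vartheta(t)$ is positive and jointly continuous. It is at most $1$ for $t\le1$, and at most $S(t)$ everywhere. Hence, uniformly in $\varepsilon$ and $\delta$,
$$R(\varepsilon,\delta)\asymp T^{-2s}\asymp\varepsilon^{2s/\beta}+\delta^{2s/(\beta+2)}.\tag{3.3}$$

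The two extreme cases are beta integrals:
$$R(\varepsilon,0)=\kappa_r\,\varepsilon^{2s/\beta},\qquad R(0,\delta)=\kappa_{r+1}\,\delta^{2s/(\beta+2)},$$
where
$$\kappa_q=\frac{(2\pi sM^2)^{(2q+1)/(2s+2q+1)}}{(2s+2q+1)\,\sin\frac{2\pi s}{2s+2q+1}}.$$
By (3.2), $R(\varepsilon,\delta)\sim R(0,\delta)$ when $\vartheta\to0$. This is the case if $\delta\to0$ and $\varepsilon=O(\delta)$.

The lower bound uses splines. Fix an integer $q_0>s$ and put $J=r+q_0+3$. Let $\chi$ be the convolution of $J$ copies of $\mathbf 1_{[-1/2,1/2)}$. It is nonnegative, of class $C^{J-2}$, and has integral one. For an integer $N\ge1$ and a smooth compactly supported $\phi$, set
$$Q\phi(x)=\sum_{b\in\mathbb Z}\phi(b/N)\chi(Nx-b).$$

Let $0\le q\le J-2$. Differentiating $q$ times and summing by parts writes $(Q\phi)^{(q)}(x)$ as a combination of $q$-th difference quotients of $\phi$. The coefficients are translates of the spline of order $J-q$, so they are nonnegative and sum to one. Thus $(Q\phi)^{(q)}(x)$ is an average of values of $\phi^{(q)}$ on $[x-J/N,x+J/N]$. It follows that
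$$\|(Q\phi)^{(q)}\|_\infty\le\|\phi^{(q)}\|_\infty,\qquad \|(Q\phi)^{(q)}-\phi^{(q)}\|\le\frac{2J}N\|\phi^{(q+1)}\|.\tag{3.4}$$

## 4. Estimator and results

Given $u$ satisfying (2.2), $\varepsilon>0$ and $\delta\ge0$, put $\lambda=S/(S+V)$ and define
$$\hat f_\nu^{(r)}(x)=\frac1{2\pi}\int_{\mathbb R}(\mathrm i\xi)^r\lambda(\xi)\,\frac1n\sum_{i=1}^nu_ie^{\mathrm i\xi(x-X_i)}\,d\xi.\tag{4.1}$$
For a class $\mathcal P$ of laws, let $\mathcal M(\mathcal P)$ be the infimum over all estimators of the maximal MISE over $\mathcal P$.

**Theorem 4.1.**

(i) *Take $u=a_\nu$, $\varepsilon=z_n/n$ and $\delta=\sigma z_n/n$ in (4.1). For all $n,\sigma,p$ and every law in $\mathcal P_n(\sigma,p)$,*
$$\mathbb E\int_0^1\big(\hat f_\nu^{(r)}-f_\nu^{(r)}\big)^2\le\Big(1+C\Delta p\Big(\frac{z_n}n\Big)^{1/\beta}\Big)\,R\Big(\frac{z_n}n,\frac{\sigma z_n}n\Big),$$
*where $C$ depends only on $r,s,M$.*

(ii) *Assume (2.3) and $M>M_*$. If $(1+\sigma_n)z_n/n\to0$ and $p_n=o((n/z_n)^{1/\beta})$, then*
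$$\mathcal M\big(\mathcal P_n(\sigma_n,p_n)\big)\sim\mathcal M\big(\mathcal A_n(\sigma_n)\big)\sim R\Big(\frac{z_n}n,\frac{\sigma_nz_n}n\Big).$$

In particular, association and bounded joint densities do not reduce the minimax risk, even by a constant factor.

Put $x_n=\sigma_n(n/z_n)^{2/\beta}$. By scaling, the last expression equals $(z_n/n)^{2s/\beta}R(1,x_n)$. Under the assumptions of (ii), there are therefore three regimes.

| Dependence | Equivalent of the minimax MISE |
|---|---|
| $x_n\to0$ | $\kappa_r\,(z_n/n)^{2s/\beta}$ |
| $x_n\to x\in(0,\infty)$ | $R(1,x)\,(z_n/n)^{2s/\beta}$, with $R(1,x)>\kappa_r$ |
| $x_n\to\infty$ | $\kappa_{r+1}\,(\sigma_nz_n/n)^{2s/(\beta+2)}$ |

The wavelet estimator of [4] reaches the same order, on its original function class, once its level is adjusted. Let $\phi_{j,k}$ and $\psi_{j,k}$ be the $C^{r+1}$ Daubechies scaling functions and wavelets on $[0,1]$ used there.

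**Theorem 4.2.** *Assume (2.4)–(2.6). In place of (2.1), suppose that $f_\nu$ has $r$ weak derivatives in $\mathbb L^2([0,1])$, that $f_\nu^{(q)}(0)=f_\nu^{(q)}(1)=0$ for $q<r$, and that $\sum_k\langle f_\nu^{(r)},\psi_{j,k}\rangle^2\le M^22^{-2js}$ at every level. Choose a level $j$ of the basis with $2^j\asymp T(z_n/n,\sigma z_n/n)$. Then the estimator*
$$\sum_k\Big(\frac{(-1)^r}n\sum_{i=1}^na_\nu(i)\phi_{j,k}^{(r)}(X_i)\Big)\phi_{j,k}$$
*has MISE at most $C\big(1+\Delta p(z_n/n)^{1/\beta}\big)R(z_n/n,\sigma z_n/n)$.*

This contains [4, Theorem 4.1]. Indeed, that theorem assumes (2.5) for all pairs, and (1.1) gives (2.6) with $\sigma=2Cp^{-3}$ for every $p\ge1$. With $p=\lceil(n/z_n)^{3/(4\beta)}\rceil$, both $p(z_n/n)^{1/\beta}$ and $x_n$ are $O((z_n/n)^{1/(4\beta)})$. So the dependence allowed in [4] lies in the first row of the table. Under (2.1), the estimator (4.1) achieves the bound of [4] with the constant $\kappa_r+o(1)$ as $z_n/n\to0$.

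We can also find the best exponent in (1.1). The condition below is (1.1) with $3$ replaced by $\gamma$ whenever the $|a_\nu(i)|$ stay away from $0$ and $\infty$, for instance when $m=1$.

**Corollary 4.3.** *Let $m$ be fixed, let the eigenvalues of $\Gamma_n$ stay away from zero, and let $M>M_*$. Fix $A>0$ and $\gamma\ge0$. Over the PPQD laws satisfying (2.1) and*
$$\sum_{i=2}^ni^\gamma\sum_{\ell<i}\operatorname{Cov}(X_i,X_\ell)\le An,$$
*the minimax MISE is of order $n^{-2s/\beta}+n^{-2s(1+\gamma)/(\beta+2)}$. It is of order $n^{-2s/\beta}$ if and only if $\gamma\ge2/\beta$. It is equivalent to $\kappa_r(z_n/n)^{2s/\beta}$ if and only if $\gamma>2/\beta$.*

The last result concerns two classical settings with identically distributed data. For $0<\alpha<1$, put
$$e_\alpha=\frac{\pi}{\cos(\pi\alpha/2)\int_0^1(t(1-t))^{(\alpha-1)/2}dt}.$$

**Theorem 4.4.** *Let $m=1$ and $M>M_*$.*

(i) *Fix $\sigma>0$. Over the strictly stationary PPQD sequences satisfying (2.1) and $2\sum_{k\ge1}\operatorname{Cov}(X_1,X_{1+k})\le\sigma$, the minimax MISE is equivalent to*
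$$\kappa_{r+1}(\sigma/n)^{2s/(2s+2r+3)}.$$

(ii) *Fix $A>0$ and $0<\alpha<1$. Over all PPQD laws, stationary or not, satisfying (2.1) and $\operatorname{Cov}(X_i,X_\ell)\le A|i-\ell|^{-\alpha}$ for $i\ne\ell$, the minimax MISE is equivalent to*
$$\kappa_{r+1}(Ae_\alpha n^{-\alpha})^{2s/(2s+2r+3)}.$$

For the linear processes studied by Hall and Hart [12], long memory adds to the MISE a term of the order of the variance of the sample mean. Over PPQD laws, the risk is a fractional power of that order.

The upper bounds use only that each $H_{i,\ell}$ has a constant sign. They therefore also allow negatively quadrant dependent pairs, with covariances taken in absolute value.

The estimator (4.1) depends on $s$, $M$ and the covariance bound, and we claim no adaptivity. Theorem 4.4(ii) is restricted to $\alpha<1$; we do not determine the constant for that class when $\alpha\ge1$.

## 5. Proofs

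The letter $C$ denotes constants that may change from line to line, and $|\cdot|$ is the Euclidean norm of a vector. We first prove a general upper bound and a general lower bound.

**Proposition 5.1.** *Assume (2.1), (2.4), and (2.5) for $0<|i-\ell|\le p$. Let $u$ satisfy (2.2) and*
$$\frac1{n^2}\sum_iu_i^2\le\varepsilon,\qquad\frac1{n^2}\sum_{|i-\ell|>p}|u_iu_\ell|\operatorname{Cov}(X_i,X_\ell)\le\delta.$$
*Then (4.1) has MISE at most $(1+C\Delta p\,\varepsilon^{1/\beta})R(\varepsilon,\delta)$, where $C$ depends only on $r,s,M$.*

**Proof of Proposition 5.1.** We bound the error on the whole line. By (2.2), the statistic $n^{-1}\sum_iu_ie^{-\mathrm i\xi X_i}$ has mean $\mathcal Ff_\nu(\xi)$.

The even function $(1-\lambda)^2$ increases on $(0,\infty)$ and is $O(|\xi|^{2\beta})$ at zero. By Plancherel's and Fubini's theorems, the integrated squared bias is
$$\int_0^\infty\tau(f_\nu^{(r)},t)^2\,d(1-\lambda(t))^2\le M^2\int_0^\infty t^{-2s}\,d(1-\lambda(t))^2=\frac1\pi\int_0^\infty S(1-\lambda)^2.\tag{5.1}$$

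The integrated variance is
$$\frac1{2\pi n^2}\sum_{i,\ell}u_iu_\ell\int\xi^{2r}\lambda(\xi)^2C_{i,\ell}(\xi)\,d\xi,$$
where $C_{i,\ell}(\xi)=\mathbb Ee^{-\mathrm i\xi(X_i-X_\ell)}-\mathbb Ee^{-\mathrm i\xi X_i}\,\mathbb Ee^{\mathrm i\xi X_\ell}$. Clearly $0\le C_{i,i}\le1$.

For $C^1$ functions $\phi$ and $\psi$, writing $\phi(X)=\phi(0)+\int_0^1\phi'(x)\mathbf 1\{X>x\}dx$ gives Hoeffding's identity
$$\mathbb E\phi(X_i)\psi(X_\ell)-\mathbb E\phi(X_i)\,\mathbb E\psi(X_\ell)=\iint\phi'(x)\psi'(y)H_{i,\ell}(x,y)\,dx\,dy.\tag{5.2}$$
With (2.4), it yields Newman's inequality $|C_{i,\ell}(\xi)|\le\xi^2\operatorname{Cov}(X_i,X_\ell)$. So the terms with $i=\ell$ or $|i-\ell|>p$ contribute at most $\pi^{-1}\int_0^\infty V\lambda^2$. Since $S(1-\lambda)^2+V\lambda^2=SV/(S+V)$, this bound and (5.1) add up to $R(\varepsilon,\delta)$.

It remains to treat the pairs with $0<|i-\ell|\le p$. Let $G=\mathcal F^{-1}(\xi^{2r}\lambda^2)$. For such a pair,
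$$\Big|\frac1{2\pi}\int\xi^{2r}\lambda^2C_{i,\ell}\Big|=\Big|\iint G(x-y)\big(h_{i,\ell}(x,y)-h_i(x)h_\ell(y)\big)dx\,dy\Big|\le\Delta\|G\|_1.$$
We have
$$\lambda(Tt)=\Big(1+\frac{|t|^\beta(\vartheta+(1-\vartheta)t^2)}{2\pi sM^2}\Big)^{-1}.$$
Hence $t^{2r}\lambda(Tt)^2$ and its derivative are bounded by $C(1+|t|)^{2r-2\beta}$, uniformly in $\vartheta$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the inverse Fourier transform of this function has bounded $\mathbb L^1$ norm. Thus $\|G\|_1\le CT^{2r}$.

Finally, $\sum_{0<|i-\ell|\le p}|u_iu_\ell|\le2p\sum_iu_i^2$. Since $T\le\varepsilon^{-1/\beta}$, these pairs contribute at most
$$C\Delta p\,\varepsilon T^{2r}\le C\Delta p\,\varepsilon^{1/\beta}T^{-2s}.\tag{5.3}$$
We conclude by (3.3). □

**Proposition 5.2.** *Let $M>M_*$, and fix $K\ge1$ and $\eta_0>0$. The following holds whenever $\varepsilon>0$, $\delta\ge0$, and $\varepsilon+\delta$ is smaller than a positive number depending only on $K,\eta_0,r,s,M,\Delta$.*

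*Let $c\in[-K,K]^m$ satisfy $c_\nu=1$. Put $v_i=\sum_dw_d(i)c_d$ and suppose that $|v|^2\le1/\varepsilon$. If $\delta=0$, set $L=0$. If $\delta>0$, let $L$ be a matrix with $n$ rows and nonnegative entries, and $y$ a vector, such that*
$$Ly=v,\qquad|y|^2\le1/\delta,\qquad\max_i\sum_jL_{ij}\le K\sqrt\delta.$$
*Then there is a prior on the components satisfying (2.1), not depending on $(L,y)$, and for each point of its support a law in the model, with these properties.*

- *The law is associated and satisfies (2.5) for all pairs.*
- *For $i\ne\ell$, $\operatorname{Cov}(X_i,X_\ell)\le(LL^\top)_{i\ell}$.*
- *The MISE of every estimator, averaged over the prior, is at least $(1-\eta_0)R(\varepsilon,\delta)$.*

**Proof of Proposition 5.2.** Fix $\eta\in(0,1)$. As $\varepsilon+\delta\to0$, we have $T\to\infty$. All $o$ and $O$ terms refer to this limit. They may depend on $\eta$, but are uniform in $n,m,w,c,L,y$.

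*Step 1: the components.* Take a density satisfying (2.1) with a radius smaller than $M$. Contract it slightly about $1/2$, and convolve it with a narrow smooth probability density. The contraction multiplies the radius by a factor close to one, and the convolution does not increase it. We obtain a density $f_*\in C_c^\infty(0,1)$ with $f_*^{(r)}\in B^s_{2,\infty}(M_0)$ and $M_0<M$.

Choose a smooth $\varrho\ge0$, compactly supported in $\{f_*>0\}$, such that
$$\varrho^2\le f_*,\qquad\int\varrho^2=1-\eta.$$
Use the operator $Q$ with $N=\lceil T\log T\rceil$. For large $T$, all the splines $\chi(N\cdot-b)$ with $\varrho(b/N)\ne0$ are supported in one fixed compact set $E\subset\{f_*>0\}$.

Let $e_k(x)=\sqrt2\cos(2\pi kx)$ for $k>0$ and $e_k(x)=\sqrt2\sin(2\pi kx)$ for $k<0$. Put $\omega_k=2\pi|k|$ and
$$\mathcal K=\{k:\eta T\le\omega_k\le T/\eta\}.$$
For $P$ in the span of $(e_k)_{k\in\mathcal K}$, write $\|P\|_0$ for its norm in $\mathbb L^2([0,1])$. By (3.4) and Leibniz's rule,
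$$\big\|(Q(\varrho P))^{(q)}-\varrho P^{(q)}\big\|\le C\Big(\frac TN+\frac1T\Big)T^q\|P\|_0=o(T^q)\|P\|_0,\qquad0\le q\le J-2.\tag{5.4}$$

Let $\gamma_k=S(\omega_k)^{1/2}\omega_k^{-r-1}$. For $\theta\in\mathbb R^{\mathcal K}$, define
$$P_\theta=\sum_{k\in\mathcal K}\theta_k\gamma_ke_k,\qquad f_d=f_*+c_d\,(Q(\varrho P_\theta))'.$$
Each $f_d$ has integral one. Moreover $f_\nu^{(r)}=f_*^{(r)}+g_\theta$, where
$$g_\theta=\sum_k\theta_kg_k,\qquad g_k=\gamma_k\,(Q(\varrho e_k))^{(r+1)}.$$
By (5.4), $S(\omega_k)^{-1/2}g_k$ is within $o(1)$ in $\mathbb L^2$ of one of the functions $\pm\varrho e_{\pm k}$. The Riemann–Lebesgue lemma and (5.4) then give, uniformly in $k\in\mathcal K$,
$$\|g_k\|^2=(1-\eta+o(1))S(\omega_k),\qquad\|g_\theta^{(q)}\|\le CT^{q-s-1/2}|\theta|\quad(0\le q\le q_0).\tag{5.5}$$

*Step 2: the prior.* If $|\theta|\le(2\#\mathcal K)^{1/2}+1$, then (5.5) gives
$$t^s\tau(g_\theta,t)\le C\min\{(t/T)^s,(T/t)^{q_0-s}\}.$$
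Fix $D>1$ so large that this is at most $M-M_0$ for $t\notin[T/D,DT]$. Let $\Theta$ be the compact set on which
$$|\theta|^2\le2\#\mathcal K,\qquad\|P_\theta'\|_\infty\le T^{-s/2},\qquad\sup_{T/D\le t\le DT}t^s\tau(g_\theta,t)\le(1-\eta/3)M.$$

We claim that a standard Gaussian vector $\theta$ lies in $\Theta$ with probability $1-o(1)$. The first condition follows from the law of large numbers. For the second, $P_\theta'$ is a trigonometric polynomial of degree $O(T)$ whose values are centered Gaussian with variance $O(T^{-2s-2r})$. By Bernstein's inequality, its supremum norm is at most twice its maximal modulus on a grid of $O(T)$ points. A union bound applies.

For the third condition, let $t\in[T/D,DT]$. If $\omega_k\le t-\sqrt T$, then $\tau(\varrho e_{\pm k},t)\le\sqrt2\,\tau(\varrho,\sqrt T)=o(1)$, so that $\tau(g_k,t)^2=o(S(\omega_k))$. For the other $k$ we use (5.5). Since $\pi^{-1}\int_t^\infty S=M^2t^{-2s}$, we get
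$$\mathbb E\,\tau(g_\theta,t)^2=\sum_k\tau(g_k,t)^2\le(1-\eta+o(1))M^2t^{-2s}.$$
By (5.5), the map $\theta\mapsto t^s\tau(g_\theta,t)$ is Lipschitz with constant $O(T^{-1/2})$. Its variance is therefore $O(1/T)$, by the Gaussian Poincaré inequality. As $\tau$ is monotone in $t$ and $\sqrt{1-\eta}<1-\eta/3$, it suffices to check a fixed finite grid of values of $t/T$. This proves the claim.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^{\mathcal K}$, and let $\psi(\theta)=(1-\operatorname{dist}(\theta,\Theta))_+$. The prior is the probability density $\Lambda$ proportional to $\psi^2\varphi$.

Moving $\theta$ by at most one changes $\|P_\theta'\|_\infty$ by $O(T^{-s-r})$, and changes $t^s\tau(g_\theta,t)$ by $O(T^{-1/2})$ for $t\le DT$. So $\|P_\theta'\|_\infty=o(1)$ on the support of $\Lambda$. Since $P_\theta$ has mean zero, $\|P_\theta\|_\infty\le\|P_\theta'\|_\infty$. By (3.4), $f_d-f_*$ is then uniformly $o(1)$. It is supported in $E$, so every $f_d$ is a density.

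Condition (2.1) also holds on the support of $\Lambda$. For $t\notin[T/D,DT]$, this follows from the choice of $D$. For the other $t$, it follows from the definition of $\Theta$ and from $t^s\tau(f_*^{(r)},t)=o(1)$.

Almost everywhere, $|\nabla\psi|\le\mathbf 1_{\Theta^c}$. Hence, for $\alpha\in\mathbb R^{\mathcal K}$,
$$\int\frac{(\alpha\cdot\nabla\Lambda)^2}{\Lambda}\le\frac{\int(2\alpha\cdot\nabla\psi-\psi\,\alpha\cdot\theta)^2\varphi}{\int\psi^2\varphi}\le(1+o(1))|\alpha|^2.\tag{5.6}$$

*Step 3: the observations.* Introduce variables $Z_{jb}$, where $j$ is a column of $L$ and $0\le b<N$. They are independent of each other and of $\theta$. Their common density is even, $C^1$ and compactly supported, with variance at most $1$ and Fisher information at most $1+\eta$. A smoothly truncated and rescaled Gaussian density has these properties.

Given $(\theta,Z)$, let the $X_i$ be independent, with distribution functions
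$$F_i(x)=\int_0^xf_*+\sum_{b=0}^{N-1}\varrho(b/N)\Big(v_iP_\theta(b/N)+\sqrt N\sum_jL_{ij}Z_{jb}\Big)\chi(Nx-b).\tag{5.7}$$
Write $\tilde h_i=F_i'$. Since $\delta\le T^{-\beta-2}$, the part of $\tilde h_i$ involving $Z$ is bounded by
$$CN^{3/2}\sqrt\delta\le CT^{-s-r}(\log T)^{3/2}=o(1).$$
So $\tilde h_i-f_*$ is supported in $E$ and uniformly $o(1)$, and $\tilde h_i$ is a density.

Now fix $\theta$ and integrate out $Z$. The density of $X_i$ is $f_*+v_i(Q(\varrho P_\theta))'=\sum_dw_d(i)f_d$, as the model requires. For $i\ne\ell$,
$$h_{i,\ell}(x,x')-h_i(x)h_\ell(x')=\operatorname{Cov}\big(\tilde h_i(x),\tilde h_\ell(x')\big)=o(1)$$
uniformly, which gives (2.5).

We may write $X_i=F_i^{-1}(U_i)$ with independent uniform variables $U_i$. Because $\varrho$, $L$ and $\chi$ are nonnegative, every $X_i$ is a nondecreasing function of the independent variables $U_i$ and $-Z_{jb}$. Nondecreasing functions of independent variables are associated [8].

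Finally, the conditional mean of $X_i$ is $\int_0^1(1-F_i)$. Therefore, for $i\ne\ell$ and large $T$,
$$\operatorname{Cov}(X_i,X_\ell)\le(LL^\top)_{i\ell}\,\frac1N\sum_b\varrho(b/N)^2\le(LL^\top)_{i\ell}.$$

*Step 4: the information bound.* A change in $\theta$ can be partly offset by a change in $Z$. Put $\zeta_k=\delta\omega_k^2/(\varepsilon+\delta\omega_k^2)$, and consider the directional derivatives
$$\partial_k=\frac{\partial}{\partial\theta_k}-\frac{\zeta_k\gamma_k}{\sqrt N}\sum_{j,b}y_je_k(b/N)\frac{\partial}{\partial Z_{jb}}.$$
If $\delta=0$, then $\zeta_k=0$, and all terms involving $y$ or $1/\delta$ are omitted. From $Ly=v$ and (5.7),
$$\partial_k\tilde h_i=(1-\zeta_k)\gamma_kv_i\,(Q(\varrho e_k))',\qquad\partial_kf_\nu^{(r)}=g_k.$$

Let $\Pi$ be the joint density of $(\theta,Z,X_1,\dots,X_n)$, and put $Y_k=\partial_k\log\Pi$. For $\alpha\in\mathbb R^{\mathcal K}$, the variable $\sum_k\alpha_kY_k$ is the sum of three scores: those of $\theta$, of $Z$, and of $X$ given $(\theta,Z)$. They are orthogonal, since each is centered given the preceding variables.

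The second moment of the first score is bounded by (5.6).

For large $T$, we have $|k|<N/2$ on $\mathcal K$, so the vectors $(N^{-1/2}e_k(b/N))_b$ are orthonormal. The second moment of the second score is thus at most
$$\frac{1+\eta}\delta\sum_k\alpha_k^2\gamma_k^2\zeta_k^2.$$

For the third score, put $P=\sum_k\alpha_k(1-\zeta_k)\gamma_ke_k$. On $E$, we have $\tilde h_i=(1+o(1))f_*$, and $f_*$ is bounded below. Using (5.4), $\varrho^2\le f_*$ and $\eta T\|P\|_0\le\|P'\|_0$, we bound its second moment by
$$\sum_iv_i^2\,\mathbb E\int_E\frac{((Q(\varrho P))')^2}{\tilde h_i}\le(1+o(1))|v|^2\|P'\|_0^2\le\frac{1+o(1)}\varepsilon\sum_k\alpha_k^2\gamma_k^2(1-\zeta_k)^2\omega_k^2.$$

The choice of $\zeta_k$ gives
$$\gamma_k^2\Big(\frac{\zeta_k^2}\delta+\frac{(1-\zeta_k)^2\omega_k^2}\varepsilon\Big)=\frac{\gamma_k^2\omega_k^2}{\varepsilon+\delta\omega_k^2}=\frac{S(\omega_k)}{V(\omega_k)}.$$
With $W_k=1+S(\omega_k)/V(\omega_k)$, we obtain for large $T$ and all $\alpha$
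$$\mathbb E\Big(\sum_k\alpha_kY_k\Big)^2\le(1+2\eta)\sum_kW_k\alpha_k^2.\tag{5.8}$$

*Step 5: the Bayes risk.* Let $\hat g$ be any estimator, and let $\mathcal B$ be its MISE averaged over $\Lambda$. By projecting on a large ball, we may assume that $\hat g$ is bounded in $\mathbb L^2([0,1])$.

The density $\Pi$ is Lipschitz and compactly supported in $(\theta,Z)$. Integration by parts gives $\mathbb E[(\hat g-f_\nu^{(r)})Y_k]=g_k$. Set $\Sigma=\sum_k\|g_k\|^2/W_k$. By the Cauchy–Schwarz inequality and (5.8), applied with $\alpha_k=g_k(x)/W_k$,
$$\Sigma=\mathbb E\int_0^1\big(\hat g-f_\nu^{(r)}\big)\sum_k\frac{Y_kg_k}{W_k}\le\mathcal B^{1/2}\big((1+2\eta)\Sigma\big)^{1/2}.$$
Hence $\mathcal B\ge\Sigma/(1+2\eta)$. By (5.5) and a Riemann sum approximation, which is uniform in $\vartheta$,
$$\Sigma=(1-\eta+o(1))\sum_{k\in\mathcal K}\frac{SV}{S+V}(\omega_k)=(1-\eta+o(1))\frac{T^{-2s}}\pi\int_\eta^{1/\eta}\Phi_\vartheta.$$
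The integral of $\Phi_\vartheta$ outside $[\eta,1/\eta]$ is at most $\eta+\pi M^2\eta^{2s}$. Its total integral is bounded below uniformly in $\vartheta$. By (3.2), a small enough choice of $\eta$ completes the proof. □

**Proof of Theorem 4.1.** Part (i) is Proposition 5.1 with $u=a_\nu$. For (ii), it remains to bound $\mathcal M(\mathcal A_n(\sigma_n))$ from below.

Put $\varepsilon=z_n/n$ and $c_d=(\Gamma_n^{-1})_{d\nu}/z_n$. Then $c_\nu=1$, $v=a_\nu/z_n$ and $|v|^2=1/\varepsilon$. By (2.3), $|c_d|\le K$ and $|v_i|\le K$. If $\sigma_n=0$, Proposition 5.2 applies with $\delta=0$.

Otherwise, fix $\eta\in(0,1)$. Group the indices with $v_i\ne0$ by the sign of $v_i$ and by the integer $j\ge0$ for which
$$K(1+\eta)^{-j-1}<|v_i|\le K(1+\eta)^{-j}.$$
For a nonempty group $I$, let $t_I$ be the right endpoint of this interval. Define, with the sign of the group,
$$y_I=\pm t_I\Big(\frac{\#I+\eta^2/\varepsilon}{\sigma_n}\Big)^{1/2},\qquad L_{iI}=\frac{v_i}{y_I}\mathbf 1\{i\in I\}.$$
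Then $L\ge0$, $Ly=v$ and $L_{iI}^2\le\sigma_n/(\#I+\eta^2/\varepsilon)$. So the row sums of $LL^\top$ are at most $\sigma_n$, and those of $L$ are at most $\sqrt{\sigma_n\varepsilon}/\eta$. Summing a geometric series,
$$\sigma_n|y|^2=\sum_It_I^2\,\#I+\frac{\eta^2}\varepsilon\sum_It_I^2\le\frac a\varepsilon,\qquad a=(1+\eta)^2(1+K^2\eta).$$

Proposition 5.2 applies with $\delta=\sigma_n\varepsilon/a$ and a larger constant $K$, and its laws belong to $\mathcal A_n(\sigma_n)$. By (3.1),
$$\mathcal M(\mathcal A_n(\sigma_n))\ge(1-o(1))\,a^{-1}R(\varepsilon,\sigma_n\varepsilon).$$
Letting $\eta\to0$ finishes the proof. □

**Proof of Theorem 4.2.** Put $\varepsilon=z_n/n$ and $\delta=\sigma\varepsilon$. By (2.2) and $r$ integrations by parts, the empirical coefficients are unbiased. The integrated squared bias is thus at most $C2^{-2js}$.

For $q\in\{r,r+1\}$, localization of the basis gives
$$\sum_k|\phi_{j,k}^{(q)}(x)\phi_{j,k}^{(q)}(y)|\le C2^{(2q+1)j}\mathbf 1\{|x-y|\le C2^{-j}\}.$$
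Hence $\sum_k|\operatorname{Cov}(\phi_{j,k}^{(r)}(X_i),\phi_{j,k}^{(r)}(X_\ell))|$ is at most

- $CT^{2r+1}$ if $i=\ell$;
- $C\Delta T^{2r}$ if $0<|i-\ell|\le p$, by (2.5);
- $CT^{2r+3}\operatorname{Cov}(X_i,X_\ell)$ otherwise, by (5.2) and (2.4).

The integrated variance is therefore at most
$$C\big(T^{2r+1}(\varepsilon+\delta T^2)+\Delta p\,\varepsilon T^{2r}\big).$$
The first term in the bracket equals $T^{-2s}$. We conclude by (5.3) and (3.3). □

**Proof of Corollary 4.3.** Here $z_n\asymp1$ and (2.3) holds. The class contains $\mathcal A_n(An^{-\gamma})$. By Theorem 4.1, its minimax MISE is at least
$$(1-o(1))\,R(z_n/n,Az_nn^{-1-\gamma}).$$

For the upper bound, fix a small $\eta>0$ and discard the first $\eta n$ observations. The matrix $\Gamma'=n^{-1}\sum_{i>\eta n}w(i)w(i)^\top$ is within $\eta$ of $\Gamma_n$ in operator norm. The weights
$$u_i=\mathbf 1\{i>\eta n\}\big(\Gamma'^{-1}w(i)\big)_\nu$$
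are bounded and satisfy (2.2). Moreover $n^{-1}\sum_iu_i^2=(\Gamma'^{-1})_{\nu\nu}\le(1+C\eta)z_n$. Proposition 5.1 with $p=0$ bounds the MISE by
$$R\big((1+C\eta)z_n/n,\ C\eta^{-\gamma}n^{-1-\gamma}\big).$$

The order follows from (3.3). If $\gamma>2/\beta$, the second argument of $R$ is negligible in both bounds, and we let $\eta\to0$. If $\gamma\le2/\beta$, then $x_n$ stays away from zero in the lower bound, which rules out the constant $\kappa_r$. □

**Proof of Theorem 4.4.** In both lower bounds we take $c=1$, $v=(1,\dots,1)^\top$ and $\varepsilon=1/n$. Throughout, $\delta\to0$ and $\varepsilon=O(\delta)$, so that $R(\varepsilon,\delta)\sim\kappa_{r+1}\delta^{2s/(\beta+2)}$.

(i) The upper bound is Theorem 4.1(i) with $p=0$.

For the lower bound, fix $\eta\in(0,1)$ and cut $\mathbb Z$ into consecutive blocks of length $B=\lfloor\eta n\rfloor$, with a given offset. Let $L_{ij}=\sqrt{\sigma/B}$ if $i$ is in block $j$, and $L_{ij}=0$ otherwise. Put $y_j=\sqrt{B/\sigma}$ for the at most $n/B+2$ blocks that meet $\{1,\dots,n\}$. Proposition 5.2 applies with $\delta=\sigma/((1+2\eta)n)$, and the prior is the same for all offsets.

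Formula (5.7) defines $X_i$ for all $i\in\mathbb Z$. Given $\theta$, the blocks are independent and identically distributed, so a uniformly random offset makes the sequence strictly stationary. The marginal law does not depend on the offset. Hence (2.4) and the bound $\sum_{\ell\ne i}\operatorname{Cov}(X_i,X_\ell)\le\sigma$ survive the averaging over offsets. The Bayes risk of an estimator is the average of its Bayes risks over the offsets, so it is at least $(1-o(1))R(\varepsilon,\delta)$. Let $\eta\to0$.

(ii) Let $\mu$ be the beta distribution with both parameters equal to $(1+\alpha)/2$. We use the classical identity [19]
$$\int_0^1|x-t|^{-\alpha}\mu(dt)=e_\alpha\qquad\text{for all }x\in[0,1].\tag{5.9}$$

For the upper bound, take $u_i=n\mu(I_i)$ with $I_i=((i-1)/n,i/n]$. Weights of this shape are familiar from the estimation of a mean under long memory [1]. The density of $\mu$ is square integrable, so $n^{-2}\sum_iu_i^2=O(1/n)$. If $x\in I_i$, $t\in I_\ell$ and $i\ne\ell$, then $|i-\ell|/n\ge|x-t|/2$. Dominated convergence and (5.9) give
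$$\frac1{n^2}\sum_{i\ne\ell}u_iu_\ell\,A|i-\ell|^{-\alpha}\sim Ae_\alpha n^{-\alpha}.$$
Now apply Proposition 5.1 with $p=0$.

For the lower bound, fix $\eta\in(0,1)$. We first find finitely many continuous functions $b_j\ge0$ on $[0,1]$ such that, for all $x,t\in[0,1]$,
$$\sum_jb_j(x)b_j(t)\le|x-t|^{-\alpha},\qquad U(x):=\sum_jb_j(x)\int b_j\,d\mu\ge(1-\eta)e_\alpha.\tag{5.10}$$
A Gaussian integration and a change of scale give, for some $C_\alpha>0$,
$$|x-t|^{-\alpha}=C_\alpha\int_0^\infty\!\!\int_{\mathbb R}e^{-(x-z)^2/h^2}e^{-(t-z)^2/h^2}h^{-\alpha-2}\,dz\,dh.$$
Restrict $(z,h)$ to increasing compact rectangles that exhaust the domain. This produces continuous positive kernels increasing to $|x-t|^{-\alpha}$. By (5.9) and Dini's theorem, their integrals against $\mu(dt)$ converge to $e_\alpha$ uniformly in $x$. Each of these kernels is a uniform limit of Riemann sums. A fine Riemann sum for a large rectangle, multiplied by a factor slightly smaller than one, gives (5.10).

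Put $e=(1-\eta)e_\alpha$ and
$$L_{ij}=\sqrt{An^{-\alpha}}\;\frac{e\,b_j(i/n)}{U(i/n)},\qquad y_j=\frac{\int b_j\,d\mu}{e\sqrt{An^{-\alpha}}}.$$
Then $Ly=v$, the row sums of $L$ are $O(n^{-\alpha/2})$, and $(LL^\top)_{i\ell}\le A|i-\ell|^{-\alpha}$ for $i\ne\ell$. Also $\sum_j(\int b_j\,d\mu)^2=\int U\,d\mu\le e_\alpha$. Hence $|y|^2\le1/\delta$ with $\delta=(1-\eta)^2Ae_\alpha n^{-\alpha}$. We apply Proposition 5.2 and let $\eta\to0$. □

## References

[1] Adenstedt, R.K. (1974) On large-sample estimation for the mean of a stationary random sequence, Annals of Statistics 2, 1095–1107.

[2] Belitser, E., Levit, B. (1995) On minimax filtering over ellipsoids, Mathematical Methods of Statistics 4, 259–273.

[3] Chaubey, Y.P., Doosti, H., Prakasa Rao, B.L.S. (2006) Wavelet based estimation of the derivatives of a density with associated variables, International Journal of Pure and Applied Mathematics 27, 97–106.

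[4] Chesneau, C. (2012) Wavelet linear estimation of a density and its derivatives from observations of mixtures under quadrant dependence, ProbStat Forum 5.

[5] Efromovich, S.Yu., Pinsker, M.S. (1982) Estimation of square-integrable probability density of a random variable, Problems of Information Transmission 18, 175–189.

[6] Ermakov, M. (2017) On minimax nonparametric estimation of signal in Gaussian noise, arXiv:1710.00576.

[7] Ermakov, M. (2017) On one property of Tikhonov regularization algorithm, arXiv:1704.06998.

[8] Esary, J.D., Proschan, F., Walkup, D.W. (1967) Association of random variables, with applications, Annals of Mathematical Statistics 38, 1466–1474.

[9] Fan, J., Ke, Z.T., Shi, Z. (2026) Optimal demixing of nonparametric densities, arXiv:2603.27457.

[10] Gannaz, I., Wintenberger, O. (2005) Adaptive density estimation under dependence, arXiv:math/0510311.

[11] Gill, R.D., Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1, 59–79.

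[12] Hall, P., Hart, J.D. (1990) Convergence rates in density estimation for data from infinite-order moving average processes, Probability Theory and Related Fields 87, 253–274.

[13] Kou, J., Chesneau, C. (2022) Wavelet estimation of regression derivatives for biased and negatively associated data, REVSTAT 20, 353–371.

[14] Lehmann, E.L. (1966) Some concepts of dependence, Annals of Mathematical Statistics 37, 1137–1153.

[15] Maiboroda, R.E. (1996) Estimates for distributions of components of mixtures with varying concentrations, Ukrainian Mathematical Journal 48, 618–622.

[16] Newman, C.M. (1980) Normal fluctuations and the FKG inequalities, Communications in Mathematical Physics 74, 119–128.

[17] Pinsker, M.S. (1980) Optimal filtering of square-integrable signals in Gaussian noise, Problems of Information Transmission 16, 120–133.

[18] Pokhyl'ko, D. (2005) Wavelet estimators of a density constructed from observations of a mixture, Theory of Probability and Mathematical Statistics 70, 135–145.

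[19] Pólya, G., Szegő, G. (1931) Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen, Journal für die reine und angewandte Mathematik 165, 4–49.

[20] Prakasa Rao, B.L.S. (2003) Wavelet linear density estimation for associated sequences, Journal of the Indian Statistical Association 41, 369–379.

[21] Prakasa Rao, B.L.S. (2010) Wavelet linear estimation for derivatives of a density from observations of mixtures with varying mixing proportions, Indian Journal of Pure and Applied Mathematics 41, 275–291.

[22] Ragache, N., Wintenberger, O. (2006) Convergence rates for density estimators of weakly dependent time series, arXiv:math/0603254.

[23] Yu, T., Li, P., Qin, J. (2019) Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions, Electronic Journal of Statistics 13, 4035–4078.
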